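\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{model}{Model}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\normop}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\normmax}[1]{\lVert#1\rVert_{\infty,\infty}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\dsign}{d_{\mathrm{sign}}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{Private Sparse PCA from One Lipschitz Inequality}
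\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that differentially private (DP) principal component
analysis needs only $\mathrm{poly}(k,\log d)$ samples when the rows of the
covariance matrix and its leading eigenvector are $k$-sparse. This is the main
theorem of Kumar, Pandey, Sarkar and Tian (COLT 2026). We soft-threshold the
empirical covariance just enough to make its rows $k$-sparse, and multiply the
leading eigenvector of the result by its eigengap. Up to sign, this vector is a
Lipschitz function of the matrix on all inputs, and that single inequality gives
both privacy and accuracy. The proof also lowers the sample complexity from
$\widetilde O(k^4/\eps^3)$ to $\widetilde O(k^2+k^{3/2}/\eps)$, and it extends to
pure DP.
\end{abstract}

\section{Introduction}

We consider the task of privately estimating the leading eigenvector of a
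$d\times d$ covariance matrix from $n\ll d$ samples. Without privacy, this is easy
when each row of the matrix has at most $k$ nonzero entries: threshold the
empirical covariance and take its leading eigenvector \cite{BL08}. Kumar, Pandey,
Sarkar and Tian \cite{KPST26} proved that $\mathrm{poly}(k,\log d)$ samples still
suffice under DP if the eigenvector is sparse too.

The obstacle is that both steps of the non-private estimator are discontinuous.
One sample can push many entries across the threshold, or exchange two nearly
equal eigenvalues. The proof in \cite{KPST26} privately certifies that the data
lie far from these discontinuities. It splits the sample into batches, runs two
noisy tests, averages the batch covariances with FriendlyCore-style weights
\cite{TCKMS22}, and compares neighboring runs through a good batch that they share.
A second private algorithm estimates the top eigenvalue, which is needed to
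calibrate the noise. This suggests the following question.
\begin{center}
\emph{Can the estimator be made stable on every dataset, so that nothing has to be certified?}
\end{center}

\subsection{Our results}

We show that a small change to each of the two steps is enough. The models and the
problem are those of \cite{KPST26}; notation is collected in
Section~\ref{sec:prelim}.

\begin{model}[Sparse covariance]\label{model:cov}
Let $d\ge2$, $k\in[d]$, $\gamma\in(0,1)$ and $\sigma>0$. The samples
$x_1,\dots,x_n\in\R^d$ are i.i.d.\ and $\sigma$-sub-Gaussian. Their covariance
$\Sigma\neq0$ is $k$-RCS, meaning that each row and column has at most $k$ nonzero
entries, and $\lambda_2(\Sigma)\le(1-\gamma)\lambda_1(\Sigma)$.
\end{model}

\begin{model}[Sparse PCA]\label{model:pca}
Model~\ref{model:cov} holds, and the leading eigenvector $v_1(\Sigma)$ is $k$-sparse.
\end{model}

\begin{problem}\label{prob:pca}
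For $\eps,\delta,\Delta,\beta\in(0,1)$, give an $(\eps,\delta)$-DP algorithm whose
output is a unit vector $\hv$ such that
$\Pr[\sin^2\angle(\hv,v_1(\Sigma))\le\Delta]\ge1-\beta$.
\end{problem}

\paragraph{Private sparse PCA.}
Throughout, let $\kappa:=\sigma^2/(\gamma\lambda_1(\Sigma))$. The main theorem of
\cite{KPST26} (Theorem~3 there) solves Problem~\ref{prob:pca} under
Model~\ref{model:pca} whenever
\begin{equation}\label{eq:kpst}
n\ \ge\ C'\,\frac{\kappa^2k^4\log^4(\frac{d}{\beta\delta})}{\Delta\eps^3},
\end{equation}
where $C'$ is a sufficiently large universal constant. We prove a stronger bound in
Theorem~\ref{thm:main} (see Table~\ref{tab:bounds}) and deduce \eqref{eq:kpst},
logarithms included, in Corollary~\ref{cor:kpst}. Our algorithm performs one
eigendecomposition and one Gaussian release. It has no batches or tests, and it
needs neither $\gamma$ nor an estimate of $\lambda_1(\Sigma)$. The only outside
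results in the proof are Weyl's inequality, scalar tail bounds and the Gaussian
mechanism.

\begin{table}[ht]
\centering
\caption{Sample complexity under Model~\ref{model:pca}, up to logarithmic factors.}
\label{tab:bounds}
\smallskip
\begin{tabular}{lll}
\toprule
 & \textbf{Privacy} & \textbf{Samples}\\
\midrule
Thresholding \cite{BL08} & none & $\kappa^2k^2/\Delta$\\
\cite[Theorem 3]{KPST26} & $(\eps,\delta)$ & $\kappa^2k^4/(\Delta\eps^3)$\\
Theorem~\ref{thm:main} & $(\eps,\delta)$ & $\kappa^2k^2/\Delta+\kappa k^{3/2}/(\eps\sqrt\Delta)$\\
Theorem~\ref{thm:pure} & $(\eps,0)$ & $\kappa^2k^2/\Delta+\kappa k^{2}/(\eps\sqrt\Delta)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Pure DP.}
Theorem~4 of \cite{KPST26} shows that Model~\ref{model:cov} requires
$\Omega(d/\eps)$ samples under pure DP. As its authors note, their upper bound is
for approximate DP, so the two results do not quite separate the models.
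Section~\ref{sec:pure}, which is not needed for the main theorem, extends our upper
bound to pure DP and gives a short proof of their lower bound. The models are thus
separated under a single notion of privacy. We do not revisit their results on
covariance estimation or their approximate DP lower bounds.

\subsection{Related work}

\paragraph{Private sparse estimation.}
The closest work is \cite{KPST26}, and we know of no other proof of its main
theorem. From it we keep the outline of thresholding, extracting an eigenvector,
adding noise and truncating, as well as the coordinatewise clipping in its
covariance estimator. Its Theorem~7 analyzes an exponential mechanism over all
$\binom dk$ supports. That bound scales as $\Delta^{-2}$, so it does not imply
\eqref{eq:kpst}. Later, Zhang \cite{Zha26} sharpened the bound for private sparse
covariance estimation, where a factor $\sqrt d$ is necessary, and Chen, Sridharan
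and Steurer \cite{CSS26} gave an efficient pure DP algorithm for sparse mean
estimation.

\paragraph{Perturbing eigenvectors.}
Gilad-Bachrach and Gonen \cite{GG18} add noise directly to the leading eigenvector
in dense PCA, and we borrow their use of a random sign. They bound the local
sensitivity by a multiple of the inverse eigengap and then apply smooth sensitivity.
Multiplying by the gap, as we do, turns such a bound into a global one.
Lemma~\ref{lem:weight} is a form of the Davis--Kahan theorem \cite{DK70}, proved by
the usual comparison of Rayleigh quotients (cf.\ \cite{VL13}).

\paragraph{Thresholding and stable projections.}
Soft thresholding of covariance matrices is analyzed in \cite{RLZ09}. Thresholds
given by order statistics are common in sparse recovery (e.g., \cite{SKTM13}), as
is the truncation argument of Lemma~\ref{lem:top} (e.g., \cite{BD09}). The idea of
gaining privacy by mapping every input stably into a well-behaved class comes from
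work on bounded-degree graphs \cite{BBDS13,KNRS13}. Lemma~\ref{lem:shrink} provides
such a map for $k$-RCS matrices.

\section{Preliminaries}\label{sec:prelim}

\paragraph{General notation.}
All matrices are real, symmetric and, unless stated otherwise, $d\times d$. We write
$\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ for the eigenvalues of $M$,
$\gap(M):=\lambda_1(M)-\lambda_2(M)$ for its eigengap, $v_1(M)$ for any unit leading
eigenvector, and $\normmax M:=\max_{i,j}|M_{ij}|$. The vector $\Top_k(y)$ keeps $k$
entries of $y$ of largest magnitude and is zero elsewhere. Distance up to sign is
$\dsign(a,b):=\min\{\norm{a-b}_2,\norm{a+b}_2\}$. Soft thresholding at level
$t\ge0$ is $\soft_t(a):=\sign(a)\max\{|a|-t,0\}$, applied entrywise to vectors and
matrices. It is $1$-Lipschitz in $a$ and in $t$, so
\begin{equation}\label{eq:soft}
|\soft_t(a)-\soft_{t'}(a')|\le|a-a'|+|t-t'|.
\end{equation}
Logarithms are natural, and we abbreviate $\ell:=\log(6d/\beta)$.

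\paragraph{Concentration.}
A random vector $x$ is $\sigma$-sub-Gaussian if
$\mathbb E\,e^{\langle u,x\rangle}\le e^{\sigma^2\norm u_2^2/2}$ for all $u$. Each
coordinate then exceeds $t$ in magnitude with probability at most
$2e^{-t^2/(2\sigma^2)}$. Expanding at $u=0$ gives $\mathbb E\,x=0$ and
$\Sigma\preceq\sigma^2I$, so $\kappa\ge1$. The next fact is Bernstein's inequality
for products of sub-Gaussian variables
\cite[Lemma~2.7.7 and Corollary~2.8.3]{Ver18}, with a union bound over the entries.

\begin{fact}\label{fact:conc}
There is a universal constant $C_0$ such that, for $n\ge\ell$ i.i.d.\
$\sigma$-sub-Gaussian samples with covariance $\Sigma$, we have
$\normmax{\frac1n\sum_ix_ix_i^\top-\Sigma}\le C_0\sigma^2\sqrt{\ell/n}$ with
probability at least $1-\beta/3$.
\end{fact}

\paragraph{Differential privacy.}
Two datasets in $(\R^d)^n$ are neighbors if they differ in one sample. An algorithm
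$\mathcal A$ is $(\eps,\delta)$-DP if
$\Pr[\mathcal A(D)\in E]\le e^\eps\Pr[\mathcal A(D')\in E]+\delta$ for all neighbors
$D,D'$ and all events $E$. Pure DP is the case $\delta=0$. Postprocessing preserves
both notions.

\begin{fact}[{\cite[Theorems A.1 and 3.6]{DR14}}]\label{fact:mech}
Let $\eps\in(0,1)$, $\rho>0$ and $a,a'\in\R^d$. In each of the following cases,
$\Pr[a+z\in E]\le e^\eps\Pr[a'+z\in E]+\delta$ for all events $E$.
\begin{enumerate}
\item $\norm{a-a'}_2\le\rho$, $\delta\in(0,1)$, and $z\sim\mathcal N(0,\nu^2I)$ with
$\nu=\frac{2\rho}{\eps}\sqrt{\log(2/\delta)}$.
\item $\norm{a-a'}_1\le\rho$, $\delta=0$, and $z$ has i.i.d.\ Laplace entries of
scale $\rho/\eps$.
\end{enumerate}
\end{fact}

\section{Private Sparse PCA: Algorithm}\label{sec:alg}

This section proves the main theorem. We first define stable replacements for the
two steps of the non-private estimator.

\begin{definition}\label{def:maps}
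For a symmetric matrix $A$, let $t(A)$ be the least $t\ge0$ such that every row of
$A$ has at most $k$ entries of magnitude greater than $t$. Set
\[
S(A):=\soft_{t(A)}(A),\qquad W(M):=\gap(M)\,v_1(M),\qquad F(A):=W(S(A)).
\]
\end{definition}

Explicitly, $t(A)$ is the maximum over rows of the $(k+1)$-th largest magnitude, or
$0$ if $k=d$. The matrix $S(A)$ is always symmetric and $k$-RCS, and $S(A)=A$ if $A$
is already $k$-RCS. The vector $W(M)$ is determined up to sign, because it vanishes
when the top eigenvalue is repeated.

\begin{algorithm}[ht]
\caption{Private sparse PCA}\label{alg:pca}
\textbf{Input:} samples $x_1,\dots,x_n\in\R^d$ and parameters $k,\sigma,\eps,\delta,\beta$
\begin{algorithmic}[1]
\State $R\gets\sigma\sqrt{2\log(6nd/\beta)}$ and
$\nu\gets\frac{40kR^2}{\eps n}\sqrt{\log(2/\delta)}$
\State $\hS\gets\frac1n\sum_i\bar x_i\bar x_i^\top$, where $\bar x_i$ is $x_i$ with
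each coordinate clipped to $[-R,R]$
\State $y\gets\xi F(\hS)+z$, for an independent uniform sign $\xi$ and
$z\sim\mathcal N(0,\nu^2I)$\label{line:release}
\State \Return $\hv:=\Top_k(y)/\norm{\Top_k(y)}_2$ \Comment{$y\ne0$ almost surely}
\end{algorithmic}
\end{algorithm}

\subsection{Privacy analysis}

We show that $S$ and $W$ are Lipschitz, with no assumption on their inputs.

\begin{lemma}\label{lem:shrink}
For all symmetric $A,B$, we have $\normop{S(A)-S(B)}\le4k\normmax{A-B}$.
\end{lemma}
\begin{proof}
Let $\eta:=\normmax{A-B}$. If $|B_{ij}|>t(A)+\eta$ then $|A_{ij}|>t(A)$, which
happens at most $k$ times in each row. Hence $t(B)\le t(A)+\eta$, and by symmetry
$|t(A)-t(B)|\le\eta$. By \eqref{eq:soft}, every entry of $S(A)-S(B)$ has magnitude at
most $2\eta$. Each row has at most $2k$ nonzero entries, and the operator norm of a
symmetric matrix is at most its largest absolute row sum.
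\end{proof}

\begin{lemma}\label{lem:weight}
For all symmetric $M,N$, we have $\dsign(W(M),W(N))\le\sqrt6\,\normop{M-N}$.
\end{lemma}
\begin{proof}
Let $r:=\normop{M-N}$, $g:=\gap(M)$ and $h:=\gap(N)$. Take $u=v_1(M)$ and
$v=v_1(N)$, with signs chosen so that $c:=\langle u,v\rangle\in[0,1]$. Expanding $v$
in an eigenbasis of $M$ gives $u^\top Mu-v^\top Mv\ge g(1-c^2)$. Likewise,
$v^\top Nv-u^\top Nu\ge h(1-c^2)$. Adding these,
\[
(g+h)(1-c^2)\le(u-v)^\top(M-N)(u+v)\le r\norm{u-v}_2\norm{u+v}_2=2r\sqrt{1-c^2}.
\]
Thus $(g+h)^2(1-c^2)\le4r^2$. Weyl's inequality gives $|g-h|\le2r$, and so
\[
\norm{gu-hv}_2^2=(g-h)^2+2gh(1-c)\le4r^2+\tfrac12(g+h)^2(1-c^2)\le6r^2.\qedhere
\]
\end{proof}

Since $4\sqrt6<10$, the two lemmas give the inequality on which the rest of the proof
depends:
\begin{equation}\label{eq:key}
\dsign(F(A),F(B))\le10k\,\normmax{A-B}\qquad\text{for all symmetric }A,B.
\end{equation}

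\begin{lemma}\label{lem:privacy}
Algorithm~\ref{alg:pca} is $(\eps,\delta)$-DP.
\end{lemma}
\begin{proof}
Fix two neighboring datasets. Their clipped covariances satisfy
$\normmax{\hS-\hS'}\le2R^2/n$. Because $\xi$ is uniform, negating $F(\hS')$ does not
change the law of $y$ on the second dataset. By \eqref{eq:key}, we may therefore
assume that $\norm{F(\hS)-F(\hS')}_2\le\rho:=20kR^2/n$. Apply
Fact~\ref{fact:mech}(1) to $\xi F(\hS)$ and $\xi F(\hS')$ for each value of $\xi$,
and average. This shows that $y$ is $(\eps,\delta)$-DP, and $\hv$ is a function
of $y$.
\end{proof}

\subsection{Utility analysis}

Accuracy comes from \eqref{eq:key} as well, now applied to $\hS$ and $\Sigma$. We
first check that truncation leaves only $2k$ coordinates' worth of noise.

\begin{lemma}\label{lem:top}
Let $w\neq0$ be $k$-sparse, and let $y=a+z\ne0$. Then
\[
\norm w_2\,\sin\angle(\Top_k(y),w)\le2\norm{a-w}_2+2\sqrt{2k}\,\norm z_\infty.
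\]
\end{lemma}
\begin{proof}
Let $p:=\Top_k(y)$ and $U:=\supp(p)\cup\supp(w)$, so that $|U|\le2k$. As $p$ is a
nearest $k$-sparse vector to $y$, we have $\norm{y-p}_2\le\norm{y-w}_2$. The vectors
$y-p$ and $y-w$ agree outside $U$, so their restrictions to $U$ obey the same
inequality. Therefore
\[
\norm{p-w}_2\le2\norm{(y-w)_U}_2\le2\norm{a-w}_2+2\sqrt{2k}\,\norm z_\infty.
\]
Finally, $\norm w_2\sin\angle(p,w)$ is the distance from $w$ to the line spanned by
$p$, which is at most $\norm{p-w}_2$.
\end{proof}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that Algorithm~\ref{alg:pca} solves
Problem~\ref{prob:pca} under Model~\ref{model:pca} whenever
\begin{equation}\label{eq:n}
n\ \ge\ C\left(\frac{\kappa^2k^2\ell}{\Delta}
+\frac{\kappa k^{3/2}\sqrt{\ell\log(2/\delta)}\,\log(6nd/\beta)}{\eps\sqrt\Delta}\right).
\end{equation}
\end{theorem}
\begin{proof}
Privacy is Lemma~\ref{lem:privacy}. Since $\kappa\ge1$, we have $n\ge\ell$. By the
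sub-Gaussian tail bound and Fact~\ref{fact:conc}, each of the following fails with
probability at most $\beta/3$:
\[
\max_i\norm{x_i}_\infty\le R,\qquad
\normmax{\tfrac1n\textstyle\sum_ix_ix_i^\top-\Sigma}\le C_0\sigma^2\sqrt{\ell/n},\qquad
\norm z_\infty\le\nu\sqrt{2\ell}.
\]
Suppose that all three hold. Then nothing is clipped, so by \eqref{eq:key} some
$w\in\{\pm F(\Sigma)\}$ satisfies
\begin{equation}\label{eq:close}
\norm{\xi F(\hS)-w}_2\le10C_0k\sigma^2\sqrt{\ell/n}.
\end{equation}
As $S(\Sigma)=\Sigma$, we have $w=\pm\gap(\Sigma)v_1(\Sigma)$. This vector is
$k$-sparse and has norm at least $\gamma\lambda_1(\Sigma)=\sigma^2/\kappa$.
Lemma~\ref{lem:top} and the values of $\nu$ and $R$ now give
\[
\sin\angle(\hv,v_1(\Sigma))\le20C_0\,\kappa k\sqrt{\frac{\ell}{n}}
+\frac{320\,\kappa k^{3/2}\sqrt{\ell\log(2/\delta)}\,\log(6nd/\beta)}{\eps n}.
\]
For $C=\max\{1600C_0^2,640\}$, condition \eqref{eq:n} makes each term at most
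$\sqrt\Delta/2$.
\end{proof}

\begin{corollary}[{\cite[Theorem 3]{KPST26}}]\label{cor:kpst}
For a sufficiently large universal constant $C'$, Algorithm~\ref{alg:pca} solves
Problem~\ref{prob:pca} under Model~\ref{model:pca} whenever \eqref{eq:kpst} holds.
\end{corollary}
\begin{proof}
Let $L:=\log(\frac d{\beta\delta})$. Since $d\ge2$, we have $L\ge\frac12$,
$\log(2/\delta)\le L$ and $1\le\ell\le4L$. Hence
$\log(6nd/\beta)=\ell+\log n\le8L\sqrt n$. Under \eqref{eq:kpst}, the two terms in
parentheses in \eqref{eq:n} are then at most $32n/C'$ and $16n/\sqrt{C'}$,
respectively. So \eqref{eq:n} holds once $C'$ is large enough.
\end{proof}

\section{Private Sparse PCA: Pure DP}\label{sec:pure}

We close by separating Models~\ref{model:cov} and~\ref{model:pca} under pure DP.

\subsection{Upper bound}

Laplace noise requires a bound on the $\ell_1$ sensitivity. We obtain one by
soft-thresholding once more. For $a\in\R^d$, let
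\[
\tau(a):=\norm{a-\Top_k(a)}_2/\sqrt k,\qquad Q(a):=\soft_{\tau(a)}(a).
\]
Note that $Q$ fixes every $k$-sparse vector.

\begin{lemma}\label{lem:q}
For all $a,a'\in\R^d$, we have $\norm{Q(a)-Q(a')}_2\le3\norm{a-a'}_2$ and
$\norm{Q(a)-Q(a')}_1\le6\sqrt k\,\norm{a-a'}_2$.
\end{lemma}
\begin{proof}
The entries of $a$ outside its top $k$ have squares summing to $k\tau(a)^2$, so at
most $k$ of them exceed $\tau(a)$ in magnitude. Thus $Q(a)$ is $2k$-sparse, and
$Q(a)-Q(a')$ is $4k$-sparse. Next, $\sqrt k\,\tau(a)$ is the Euclidean distance from
$a$ to the set of $k$-sparse vectors, so it is $1$-Lipschitz. By \eqref{eq:soft},
\[
\norm{Q(a)-Q(a')}_2\le\norm{a-a'}_2+\sqrt{4k}\,|\tau(a)-\tau(a')|\le3\norm{a-a'}_2.
\]
The $\ell_1$ bound follows from Cauchy--Schwarz on the support.
\end{proof}

\begin{theorem}\label{thm:pure}
Replace Line~\ref{line:release} of Algorithm~\ref{alg:pca} by
$y\gets Q(\xi F(\hS))+z$, where $z$ has i.i.d.\ Laplace entries of scale
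$b:=120k^{3/2}R^2/(\eps n)$. For a universal constant $C$, the resulting algorithm
solves Problem~\ref{prob:pca} with $\delta=0$ under Model~\ref{model:pca} whenever
\[
n\ \ge\ C\left(\frac{\kappa^2k^2\ell}{\Delta}
+\frac{\kappa k^2\ell\log(6nd/\beta)}{\eps\sqrt\Delta}\right).
\]
\end{theorem}
\begin{proof}
Align the signs as in Lemma~\ref{lem:privacy}. For each $\xi$, Lemma~\ref{lem:q}
bounds the $\ell_1$ distance between $Q(\xi F(\hS))$ and $Q(\xi F(\hS'))$ by
$6\sqrt k\cdot20kR^2/n=\eps b$. Privacy follows from Fact~\ref{fact:mech}(2).

For utility, repeat the proof of Theorem~\ref{thm:main} with the third event replaced
by $\norm z_\infty\le b\ell$, which fails with probability at most
$de^{-\ell}\le\beta/3$. Since $Q(w)=w$, applying $Q$ at most triples the error in
\eqref{eq:close}. Lemma~\ref{lem:top} then gives
\[
\sin\angle(\hv,v_1(\Sigma))\le60C_0\,\kappa k\sqrt{\frac\ell n}
+\frac{480\sqrt2\,\kappa k^2\ell\log(6nd/\beta)}{\eps n},
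\]
which is at most $\sqrt\Delta$ when $C$ is large enough.
\end{proof}

\subsection{Lower bound}

We use the sign-conjugated expanders that \cite[Section 5.2]{KPST26} introduces for
approximate DP, together with the group privacy argument of \cite{HT10}. Averaging
over all sign vectors removes the need for a code and a decoder. The case
$\Delta=\frac1{400}$ below gives \cite[Theorem~4]{KPST26}.

\begin{fact}[\cite{MSS18}]\label{fact:graph}
For every even $m\ge4$, there is a $3$-regular multigraph on $m$ vertices whose
adjacency matrix $A$ satisfies $\lambda_2(A)\le2\sqrt2$.
\end{fact}

\begin{theorem}\label{thm:lower}
Let $4\le k\le d$, $\sigma=1$, $\gamma=\frac1{100}$ and $\beta=\frac13$. Any
algorithm $\mathcal A$ that solves Problem~\ref{prob:pca} with $\delta=0$ under
Model~\ref{model:cov} has $\eps n\ge(1-\Delta)\lfloor d/2\rfloor-\log3$.
\end{theorem}
\begin{proof}
Take $A$ from Fact~\ref{fact:graph} with $m:=2\lfloor d/2\rfloor$. For
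$s\in\{\pm1\}^m$, let $\Sigma_s:=\frac16\diag(s)(3I+A)\diag(s)$, and pad $s$ and
$\Sigma_s$ with zeros if $d$ is odd. This matrix is $4$-RCS and has spectrum in
$[0,1]$. It has eigenvector $s$ with eigenvalue $1$, and
$\lambda_2(\Sigma_s)\le(3+2\sqrt2)/6<0.99$. So $\mathcal N(0,\Sigma_s)$ satisfies
Model~\ref{model:cov}.

Let $E_s$ be the set of unit vectors $u$ with $\langle u,s\rangle^2\ge(1-\Delta)m$.
On samples from $\mathcal N(0,\Sigma_s)$, the output lies in $E_s$ with probability
at least $\frac23$. Fix any dataset $D_0$. Every dataset is within $n$ replacements
of $D_0$, so pure DP gives $\Pr[\mathcal A(D_0)\in E_s]\ge\frac23e^{-\eps n}$ for
every $s$. By Hoeffding's inequality, each unit vector lies in $E_s$ for at most a
$2e^{-(1-\Delta)m/2}$ fraction of the sign vectors $s$. Averaging over $s$ gives
$\frac23e^{-\eps n}\le2e^{-(1-\Delta)m/2}$, which is the claim.
\end{proof}

\end{document}
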